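\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[lined,ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cupd}{\texttt{CUP}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hess}{Hess}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{examp}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\begin{document}

\begin{frontmatter}

\title{The rank of a read-only matrix:\\
time--space tradeoffs for algebraic algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rank $r$ of an $m\times n$ matrix can be computed in
$O(mnr^{\omega-2})$ field operations and almost no extra storage, provided
that the matrix may be overwritten. We study the cost of leaving it
untouched. Our model is the algebraic computation tree with $S$ cells for
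field elements and free discrete memory. Over an algebraically closed field,
and for $m,n\ge 2r$, we prove that every deterministic, Las Vegas or
nondeterministic algorithm for the question $\rank A\le r$ reads
$\Omega(mnr^2/S)$ entries, counted with repetitions. For all $S$ between the
orders of $r$ and $r^2$ this bound is attained: by a deterministic rank
profile algorithm when $\max(m,n)\ge r^2$, and by a nondeterministic algorithm
without that condition. For $S\le r/10$ the tradeoff is steeper, and in
characteristic zero deterministic algorithms need $\Omega(mnr^3/S^2)$ reads.
Finally, over any infinite field, with a write-only output and $S\le n/10$,
deterministic inversion and LU decomposition in dimension $O(n)$ need
$\Omega(n^5/S^2)$ reads, where the classical bound is $\Omega(n^4/S)$. Once
$S$ exceeds an absolute constant, $n^5/S^2$ is the exact order for the product
of five $n\times n$ matrices.
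\end{abstract}

\end{frontmatter}

\section{Introduction}

In exact linear algebra, the rank of a matrix, its rank profiles and its
echelon forms are all obtained by Gaussian elimination. Two resources limit
the size of the matrices that can be treated: time and memory. Building on
\citet{IMH82}, \citet{JPS13} showed that a single routine, the \cupd{}
decomposition, does well on both. It takes $O(mnr^{\omega-2})$ field
operations on an $m\times n$ matrix of rank $r$, and outside its matrix
products it needs only $O(1)$ field elements besides the input array.
\citet{DG24} have since removed the temporaries from the fast products as
well. These algorithms save memory by writing over their input. That is not
possible when the matrix is shared, or when its entries are generated on
demand, and it is not clear why it should be needed when the answer is one
integer.

In this article we ask how fast the rank can be found when the input is
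read-only and $S$ cells, each holding one field element, are available. We
work with algebraic computation trees (see Section~\ref{ssec:model}). As in
the definition of ``in-place'' of \citet{JPS13}, indices and permutations are
not charged. Our lower bounds count only the number $T$ of times an input
entry is read. They are therefore independent of the value of $\omega$.

Time--space tradeoffs are classical for problems with many outputs. The method
of \citet{Gri76} and \citet{BC82} cuts a computation into phases that are too
short to read the whole input, and shows that a phase produces $O(S)$ outputs.
For the inverse of an $n\times n$ matrix it gives $TS=\Omega(n^4)$, for
straight-line programs \citep{Jaj83} and for branching programs
\citep{Abr91}; see \citet{BKW24} for a recent account. The method cannot give
more than one pass over the input per $S$ outputs, and it says nothing about a
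yes-or-no question. In the Boolean branching program model, a time bound
$N^{1+\Omega(1)}$ for an explicit decision problem of size $N$ is a
long-standing open problem, even in polylogarithmic space \citep[see][]{YZ24}.
\citet{MSW26} show that several of the bounds for many outputs fail when the
algorithm may borrow a full memory and restore it afterwards.

Less is known about the rank. \citet{BKL91} bound its cost in computation
trees from below in terms of matrix multiplication, without regard to memory.
The Monte Carlo algorithms of \citet{CKL13} and \citet{SY15} are faster than
elimination, but they keep an $r\times r$ matrix. Krylov methods in the style
of \citet{Wie86} keep only a few vectors, but they make of the order of $r$
passes over the input. We know of no published lower bound that forces a
choice between these two kinds of cost.

The purpose of this article is to show that an algebraic algorithm that never
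errs must make this choice, and to measure it. For simplicity we assume
$m,n\ge 2r$ in the following summary.
\begin{enumerate}
\item Over an algebraically closed field, deciding whether $\rank A\le r$
requires $T=\Omega(mnr^2/S)$. This holds for deterministic, Las Vegas and
nondeterministic algorithms, even if they only have to tell rank $r$ from rank
above $\min(m,n)/2$ (Theorem~\ref{thm:lower}). For $m=n=2r$, the product $TS$
is quadratic in the size of the input.
\item For $S$ between the orders of $r$ and $r^2$, this bound on $T$ is tight.
If $\max(m,n)\ge r^2$ it is attained by a deterministic algorithm that also
returns both rank profiles. It is attained by a nondeterministic algorithm for
all shapes (Theorem~\ref{thm:tight}).
\item Over any infinite field, with a write-only output and $S$ between an
absolute constant and $n/10$, the deterministic complexity of multiplying five
$n\times n$ matrices is $\Theta(n^5/S^2)$ (Theorem~\ref{thm:five}). The lower
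bound carries over to inversion, LU decomposition and the reduced echelon
form. It exceeds the limit of the classical method by a factor of order $n/S$.
\item For $S\le r/10$, over an algebraically closed field of characteristic
zero, deciding deterministically whether $\rank A\le r$ requires
$T=\Omega(mnr^3/S^2)$ (Theorem~\ref{thm:steep}). For $m=n=2r$ and $S=O(1)$
this is $\Omega(N^{5/2})$, where $N=n^2$.
\end{enumerate}

\subsection{Notation and definitions}

Throughout, $\K$ is a field. We let $\omega>2$ be the exponent of any
recursive bilinear algorithm for matrix multiplication, so that two $s\times
s$ matrices are multiplied with $O(s^\omega)$ operations and $O(s^2)$ cells.
For lists of indices $I$ and $J$, we write $A_{I,J}$ for the corresponding
submatrix, and a star stands for all indices. The {\it row rank profile} of
$A$ is the set of indices of the rows that are not combinations of earlier
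rows. The {\it column rank profile} is defined in the same way.

For $1\le r<\min(m,n)$, we let $Z_r\subset\K^{m\times n}$ be the set of
matrices of rank at most $r$. When $\K$ is algebraically closed, $Z_r$ is an
irreducible variety of codimension $(m-r)(n-r)$. The product of an $m\times r$
and an $r\times n$ matrix of indeterminates is a generic point of it.
Topological terms refer to the Zariski topology.

\subsection{Organization of the article}

Section~\ref{sec:review} fixes the model and recalls the geometry that we use.
Section~\ref{sec:tradeoff} proves the bound $\Omega(mnr^2/S)$ and gives the
matching algorithms. Section~\ref{sec:small} treats memories that are too small
to hold a vector. In Section~\ref{sec:discussion} we compare these results with
in-place and Monte Carlo algorithms and explain their limits.
Section~\ref{sec:conclusion} concludes.

\section{Review of the model and of low rank matrices}\label{sec:review}

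\subsection{Programs with a read-only input}\label{ssec:model}

We use algebraic computation trees \citep[Chapter~4]{BCS97} with a bound on
the number of field elements held at one time.

\begin{defn}\label{def:program}
A {\em program} over $\K$ with inputs $x\in\K^N$ and $S\ge1$ cells is a finite
rooted tree. The cells are initially zero, each leaf carries an answer, and
each inner node carries one of the following instructions.
\begin{itemize}
\item {\em Read:} copy a given input into a given cell.
\item {\em Compute:} store in a cell the sum, difference, product or quotient
of two operands, each a cell or a constant from $\K$.
\item {\em Test:} branch according to whether a given cell is zero.
\item {\em Output:} copy a cell to a given position of a write-only array.
\item {\em Guess:} store an arbitrary element of $\K$ in a cell.
\end{itemize}
The program {\em makes $T$ reads} if no path contains more than $T$ reads. It
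is {\em deterministic} if it contains no guess. It {\em accepts} $x$ if some
run on $x$ reaches a leaf marked ``accept'' without dividing by zero.
\end{defn}

The position in the tree records the outcome of all past tests, so discrete
memory is unlimited. A choice among finitely many alternatives is obtained by
testing guesses. A Las Vegas algorithm of bounded running time, which may
report failure but never gives a wrong answer, is therefore a program with
guesses. So is an algorithm that checks a certificate presented as a read-once
stream.

Our bounds for the rank assume that $\K$ is algebraically closed. Over another
field, they apply to the algorithms that remain correct on inputs from the
algebraic closure. All the elimination algorithms compared by \citet{JPS13}
have this property.

A {\em phase} is a sequence of consecutive nodes on a path. If we ignore its
tests, a phase of a deterministic program is a straight-line computation on
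$x$ and on the initial contents $u\in\K^S$ of the cells. A point $(u,x)$,
possibly over an extension of $\K$, is {\em admissible} if it causes no
division by zero. A {\em value} of the phase is the content of a cell at some
moment, seen as a rational function of $(u,x)$.

\subsection{Dimension and independent entries}

We use the following facts over an algebraically closed field
\citep[Proposition~I.7.1 and Exercises II.3.18, 3.19 and 3.22]{Har77}.
\begin{description}
\item[(G1)] The image of a locally closed set under a morphism is
constructible, and a constructible set contains a dense open subset of its
closure. If all fibres have dimension at most $d$, then passing to the image
lowers the dimension by at most $d$.
\item[(G2)] In an affine space, a nonempty intersection of irreducible locally
closed sets has codimension at most the sum of their codimensions.
Consequently, if $\psi$ is a morphism from an open subset of an affine space
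to another affine space, and $W$ is irreducible and locally closed, then
$\psi^{-1}(W)$ is empty or has codimension at most that of $W$.
\end{description}
The second part of (G2) follows from the first by intersecting with the graph
of $\psi$.

The next proposition is known from low rank matrix completion
\citep[see][]{KTT15}. Call a nonempty set of positions an {\em $(r+1)$-core}
if every row and every column that meets it does so at least $r+1$ times. Such
a set meets at least $r+1$ rows and has at least $(r+1)^2$ elements.

\begin{prop}\label{prop:core}
If a set of positions contains no $(r+1)$-core, then the entries in these
positions are algebraically independent on $Z_r$.
\end{prop}

\begin{proof}
View the positions as the edges of a bipartite graph on rows and columns. As
there is no core, all vertices can be deleted one by one, each having degree
at most $r$ when it is deleted. In the reverse order, every vertex has at most
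$r$ earlier neighbours.

Give each vertex $i$ a vector $v_i$ of $r$ indeterminates, so that the entry
on the edge $ij$ is $v_i^Tv_j$. Let $\FF$ be the field generated by the vectors
that precede $i$. The vectors of the earlier neighbours $j$ of $i$ are linearly
independent over $\FF$. Hence the forms $v_i^Tv_j$ are algebraically
independent over $\FF$. Since $\FF$ contains all the earlier entries, the claim
follows by induction.
\end{proof}

\begin{examp}
For $r=2$, the eight starred entries on the left are algebraically
independent. The nine on the right form a $3$-core, and their determinant
vanishes on $Z_2$.
\[
\begin{bmatrix} *&*&*&\cdot\\ *&*&*&\cdot\\ *&*&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot\end{bmatrix}
\qquad\qquad
\begin{bmatrix} *&*&*&\cdot\\ *&*&*&\cdot\\ *&*&*&\cdot\\
\cdot&\cdot&\cdot&\cdot\end{bmatrix}
\]
\end{examp}

\section{The tradeoff for the rank: lower bound and algorithms}
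\label{sec:tradeoff}

A program that accepts a generic matrix of rank $r$ has, in effect, verified
$(m-r)(n-r)$ equations. We let these equations play the part of the outputs in
the method of \citet{Gri76} and \citet{BC82}. A phase with fewer than
$(r+1)^2$ reads sees entries that satisfy no relation. Whatever it verifies
must then involve the cells, and there is room for only $O(S)$ such equations.

\subsection{A rank-sensitive lower bound}

Proposition~\ref{prop:general} makes this precise for an arbitrary variety.

\begin{prop}\label{prop:general}
Let $\K$ be algebraically closed, and let $Z\subset\K^N$ be an irreducible
variety on which any $\gamma$ or fewer coordinates are algebraically
independent, with $\gamma\ge1$. Suppose that a program with $S$ cells that
makes $T$ reads accepts a dense subset of $Z$, and that the set of all accepted
inputs has codimension at least $\delta$. Then $2TS\ge\gamma\delta$.
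\end{prop}

\begin{proof}
For a given accepting path, consider the pairs formed by an input in $Z$ and a
sequence of guesses that together follow this path. These pairs form a locally
closed set. There are finitely many paths, so for one path $\pi$ this set has
an irreducible component $\tilde Z$ whose projection is dense in $Z$.

Cut $\pi$ into $Q\ge1$ phases, numbered from $0$ to $Q-1$, with at most
$\gamma$ reads each and $Q-1\le T/\gamma$. Let $I_t$ be the set of inputs read
in phase $t$. Consider the space
\[
\mathbb{A}=\K^N\times(\K^S)^{Q-1}
\quad\text{with coordinates}\quad (x,u_1,\dots,u_{Q-1}),
\]
and the morphism $\varphi:\tilde Z\to\mathbb{A}$ that records the input and the
contents $u_t$ of the cells at the start of phase $t$. Let $p_t$ be the
projection of $\mathbb{A}$ onto the coordinates $(u_t,x_{I_t},u_{t+1})$, where
$u_0$ and $u_Q$ are omitted.

By (G1), the irreducible set $p_t\varphi(\tilde Z)$ contains a dense open
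subset $W_t$ of its closure. The coordinates $x_{I_t}$ are algebraically
independent on $Z$, so $\dim W_t\ge|I_t|$. Each $u_t$ occurs in two of the
projections. The codimensions of the $W_t$ therefore add up to at most
$2(Q-1)S$. Put
\[
W=\bigcap_{t=0}^{Q-1}p_t^{-1}(W_t).
\]
The preimages of the $W_t$ in $\tilde Z$ are nonempty and open. They meet
because $\tilde Z$ is irreducible, so $W$ is not empty. By (G2),
\[
\dim W\ \ge\ N+(Q-1)S-2(Q-1)S .
\]
The fibres of the projection $W\to\K^N$ have dimension at most $(Q-1)S$, so its
image has codimension at most $2(Q-1)S$.

Every point $x$ of this image is accepted. Indeed, let
$(x,u_1,\dots,u_{Q-1})\in W$. For each $t$, some run in $\tilde Z$ sees the
inputs $x_{I_t}$ during phase $t$ and takes the cells from $u_t$ to $u_{t+1}$.
Using in each phase the guesses of the corresponding run, we obtain a run on
$x$ that follows $\pi$. Thus $\delta\le2(Q-1)S\le 2TS/\gamma$.
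\end{proof}

\begin{thm}\label{thm:lower}
Let $\K$ be algebraically closed and $1\le r\le\rho<\min(m,n)$. Suppose that a
program with $S$ cells that makes $T$ reads, possibly with guesses, accepts a
dense subset of $Z_r$ and no matrix of rank greater than $\rho$. Then
\[
TS\ \ge\ \tfrac12\,r(r+2)(m-\rho)(n-\rho).
\]
\end{thm}

\begin{proof}
By Proposition~\ref{prop:core} we may take $\gamma=(r+1)^2-1$ in
Proposition~\ref{prop:general}. The accepted inputs lie in $Z_\rho$, so we may
take $\delta=(m-\rho)(n-\rho)$.
\end{proof}

For $r\le\rho\le\min(m,n)/2$ this gives $TS\ge mnr^2/8$. A very coarse estimate
of the rank is thus subject to the same bound as the exact value.

\subsection{The read-only rank profile algorithm}

We now present Algorithm~\ref{alg:profile}. It eliminates the rows by slices of
$s$, as a block version of \cupd{} would, but it never stores the triangular
factors. The pivot block $M$ stays in the input, and only its characteristic
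polynomial is kept. This is enough to apply $M^{-1}$, as in \citet{Wie86}. The
polynomial is updated by the bordering formula of Samuelson and
\citet{Ber84}. That both rank profiles can be read off one elimination is due
to \citet{DPS17}.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwData{$A$ a read-only $m\times n$ matrix, and $1\le s\le r<\min(m,n)$.}
\KwResult{The row and column rank profiles of $A$, or ``$\rank A>r$''.}
\Begin{
 $I\leftarrow[\,]$, $J\leftarrow[\,]$, $\chi\leftarrow1$
 \tcc*{\small $M=A_{I,J}$, $\chi=\det(\lambda-M)$}
 \For{each slice $B$ of $s$ consecutive rows (the last may be shorter)}{
  $Y\leftarrow A_{B,J}M^{-1}$, by Horner's rule from $\chi$\;
  $J'\leftarrow[\,]$, $F\leftarrow$ the matrix with no columns\;
  \For{each group $G$ of $s$ consecutive columns of $R=A_{B,*}-YA_{I,*}$}{
    compute $G$, and the column rank profile of $[F\ G]$\;
    append the new profile columns to $F$, and their indices to $J'$\;
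  }
  \lIf{$|J|+|J'|>r$}{\Return{``$\rank A>r$''}}
  $I'\leftarrow$ the indices in $A$ of the row rank profile of $F$\;
  append $I'$ to $I$ and $J'$ to $J$, and update $\chi$\;
 }
 \Return{$(I,J)$}
}
\caption{\texttt{ReadOnlyProfile}$(A,r,s)$}\label{alg:profile}
\end{algorithm}

\begin{prop}\label{prop:algo}
Over any field, Algorithm~\ref{alg:profile} is correct. It uses $O(rs)$ cells,
\[
O\bigl(m(n+r^2)\,r/s\bigr)\ \text{reads, and}\quad
O\bigl(m(n+r^2)\,r\,s^{\omega-3}\bigr)\ \text{field operations.}
\]
If $s\le r^{1/6}$, then for any fixed $\varepsilon>0$ the number of operations
can be reduced to $O(m(n+r^2)r^{1+\varepsilon}/s)$.
\end{prop}

\begin{proof}
We claim that before each slice, $I$ and $J$ list the row and column rank
profiles of the rows already treated, and $M$ is nonsingular.

The rows of $R$ are those of the slice, reduced modulo the old row space. They
vanish in the columns $J$, so their span meets the old row space only in zero.
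Hence a row of the slice depends on the earlier rows of $A$ exactly when the
corresponding row of $R$ depends on the earlier rows of $R$. After the inner
loop, $J'$ is the column rank profile of $R$, and $F=R_{*,J'}$ has the same row
dependencies as $R$. So $I$ is updated correctly.

The column rank profile of a matrix is the set of positions at which some
vector of its row space has its first nonzero entry. The new profile therefore
contains the disjoint sets $J$ and $J'$, and it equals their union by
dimension. The new $M$ is nonsingular, since the Schur complement of the old
one in it is the nonsingular submatrix of $F$ selected by $I'$. This proves the
claim.

We next describe the two steps that involve $\chi$. Let
$\chi=\sum_{i\le k}\chi_i\lambda^i$. Then
$M^{-1}=-\chi_0^{-1}\sum_{i\ge1}\chi_iM^{i-1}$, so $Y$ is obtained by at most
$r$ products of a stored $s\times k$ matrix by $M$. For the update, let $M_j$
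be the leading $j\times j$ block of the new $M$, and write
$M_{j+1}=\left[\begin{smallmatrix}M_j&q\\p^T&a\end{smallmatrix}\right]$. Then
$\det(\lambda-M_{j+1})$ is the polynomial part of
\[
\det(\lambda-M_j)\Bigl(\lambda-a-\sum_{t<j}p^TM_j^tq\,\lambda^{-t-1}\Bigr).
\]
At most $s$ values of $j$ are new. We stack their vectors $p^TM_j^t$, padded
with zeros, into one matrix. To pass from $t$ to $t+1$ we multiply this matrix
by $M$ and reset the padding to zero. This takes at most $r$ products by $M$
and $O(rs)$ cells. The inner products and the polynomial products cost
$O(r^2)$ per pivot, hence $O(r^3)$ in all.

A slice thus requires $O(r)$ products of a stored matrix by $M$, one product by
$A_{I,*}$, one reading of the slice, and $O(n/s)$ eliminations in dimension at
most $s\times2s$. We perform the products by $s\times s$ blocks, loading one
block of $A$ at a time, and we perform the eliminations by \cupd{} on a copy or
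its transpose. A slice then costs $O(r^3+rn)$ reads and
$O((r^3+rn)s^{\omega-2})$ operations. There are at most $2m/s$ slices.

For the last assertion, let $d=\lceil s^{10/3}\rceil\le r$. By \citet{LeG12},
over any field an $s\times d$ matrix and a $d\times d$ matrix with
$s\le d^{0.3}$ can be multiplied in $O(d^{2+\varepsilon})$ operations. We may
assume $\varepsilon\le1/10$. Such a product then needs $O(s^7)=O(rs)$ cells. If
we load $A$ by $d\times d$ blocks and generate $d$ columns of $R$ at a time,
the products of a slice cost $O((r^3+rn)r^\varepsilon)$. Its eliminations cost
$O(ns^2)=O(nr)$.
\end{proof}

\subsection{Optimality}

\begin{thm}\label{thm:tight}
There is an absolute constant $\kappa$ with the following property. Let $\K$ be
algebraically closed, $r\ge1$, $m,n\ge2r$ and $\kappa r\le S\le\kappa r^2$. The
least number of reads of a program with $S$ cells that accepts exactly $Z_r$ is
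\[
\Theta(mnr^2/S).
\]
If $\max(m,n)\ge r^2$, the same holds for deterministic programs, and for the
deterministic computation of the two rank profiles up to rank $r$ in the sense
of Algorithm~\ref{alg:profile}.
\end{thm}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, let
$s=\lfloor S/(\kappa r)\rfloor$. With guesses, choose a list $I$ of $r$ rows.
For each slice $B$ of $s$ rows, guess an $s\times r$ matrix $Y$ and check
$A_{B,*}=YA_{I,*}$ column by column. This uses $O(rs)$ cells and $O(mnr/s)$
reads. Without guesses, apply Algorithm~\ref{alg:profile} with classical
multiplication to $A$ if $n\ge r^2$, and to $A^T$ otherwise.
\end{proof}

Suppose that $\max(m,n)\ge r^2$. By Proposition~\ref{prop:algo}, the
deterministic bound is then tight for the total number of instructions as well
when $S=\kappa r$. It is tight up to a factor $r^\varepsilon$ as long as
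$S=O(r^{7/6})$.

\section{Memories too small for a vector}\label{sec:small}

When a vector does not fit in the cells, even phases that make many passes over
the input achieve little. We show this by counting parameters, following
\citet{Nec66} and \citet{Kal85}. Their counts concern formulas. A program with
several cells can apply maps with arbitrarily many parameters between two
reads, so we count only the parameters that are visible in second derivatives.

\subsection{Basic building block: the second derivatives of a phase}

The rank bound in the following proof is an idea of \citet{Abe80}. It says that
a certain Hessian is quasiseparable in the sense of \citet{EG99}, and such
matrices are known to have few parameters.

\begin{prop}\label{prop:hessian}
Let $g_k$ be finitely many values of a phase of a deterministic program with
$S$ cells. Let $z$ be an admissible point over an extension $\FF$ of $\K$, and
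let $f=\sum_k\beta_kg_k$ with constants $\beta_k\in\FF$. Let $\mathcal{Y}$ be a
set of inputs that the phase reads $\ell$ times in all. Then the second partial
derivatives of $f$ at $z$, with respect to the variables in $u$ and
$\mathcal{Y}$, generate a field of transcendence degree at most
$(2S+1)(S+\ell)$ over $\K$.
\end{prop}

\begin{proof}
Fix the inputs outside $\mathcal{Y}$ at their values in $z$. Regard the initial
contents of the cells as $S$ further reads. Give each of the $w=S+\ell$ reads
its own variable, $y_1,\dots,y_w$ in order of time. Let $H$ be the Hessian of
$f$ in these variables, at the point given by $z$. The derivatives in the
statement are sums of entries of $H$.

Fix $t<w$, and let $\sigma(y_1,\dots,y_t)$ be the contents of the cells just
before $y_{t+1}$ is read. Separating the earlier values from the later ones
gives
\[
f=f_1(y_1,\dots,y_t)+f_2(\sigma,y_{t+1},\dots,y_w).
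\]
For $p\le t<q$ we obtain
\[
H_{p,q}=\sum_{a=1}^S\frac{\partial\sigma_a}{\partial y_p}\,
\frac{\partial^2f_2}{\partial\sigma_a\,\partial y_q}.
\]
Hence the block $H^{(t)}=[H_{p,q}]_{p\le t<q}$ has rank at most $S$.

The block $H^{(t)}$ is obtained from $H^{(t-1)}$ by deleting a column and
adding a row. Starting from $B_0=\emptyset$, we can therefore choose sets
$B_t\subset B_{t-1}\cup\{t\}$ that index a basis of the rows of $H^{(t)}$. We
record the following elements of $\FF$:
\begin{itemize}
\item the $w$ diagonal entries of $H$;
\item for each $t<w$, the entries $H_{p,t+1}$ with $p\in B_t$;
\item for each $t<w$ and each $p\in(B_{t-1}\cup\{t\})\setminus B_t$, the
coordinates of row $p$ of $H^{(t)}$ in the basis $B_t$.
\end{itemize}
An index is discarded at most once, so at most $(2S+1)w$ elements are recorded.
By induction on $t$, the coordinates of every row of $H^{(t)}$ in the basis
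$B_t$ are polynomials in the recorded elements. The same is then true of
$H_{p,t+1}$ for all $p\le t$, and by symmetry of all entries of $H$.
\end{proof}

We combine this with the chain rule in the following form. If $g$ is a rational
function over $\K$ that is regular at $z$, and $D,D'$ are $\K$-derivations of
$\FF$, then
\begin{equation}\label{eq:chain}
DD'\bigl(g(z)\bigr)=\Hess g(z)(Dz,D'z)+dg(z)(DD'z).
\end{equation}

\subsection{Products of five matrices, inversion and echelon forms}

At the start of a phase the cells hold functions of the input about which we
know nothing. We remove their second derivatives from \eqref{eq:chain} by
taking a suitable combination of $S+1$ outputs.

\begin{thm}\label{thm:five}
Let $\K$ be infinite and $S\le n/10$. A deterministic program with $S$ cells
that outputs all entries of the product $X_1X_2X_3X_4X_5$ of five $n\times n$
matrices makes at least $n^5/(15S^2)$ reads. Conversely, for $1\le s\le n$ this
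product can be computed with $2s+O(1)$ cells and $O(n^5/s^2)$ instructions.
\end{thm}

\begin{proof}
Some path is followed by a dense set of inputs. Along it, the outputs equal the
entries of the product as elements of $\FF=\K(X)$, where $X$ stands for all the
inputs. Cut from this path $\lfloor n^2/(S+1)\rfloor\ge n^2/(3S)$ disjoint
phases, each of which outputs $S+1$ distinct entries. It suffices to show that
such a phase makes $L\ge n^3/(5S)$ reads.

Let $\sigma\in\FF^S$ be the contents of the cells at the start of the phase,
and let $z=(\sigma,X)$. Let $g_{p,q}(u,X)$ be the value that is output at
position $(p,q)$. There are $S+1$ of these values and $S$ variables $u$. So
there is a nonzero $n\times n$ matrix $\alpha$ over $\FF$, supported on these
positions, such that
\[
\sum_{p,q}\alpha_{p,q}\,\frac{\partial g_{p,q}}{\partial u}(z)=0 .
\]
Let $f=\sum\alpha_{p,q}g_{p,q}$ and $\Lambda=X_1^T\alpha X_5^T\ne0$.

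Every square submatrix of $X_1$ and of $X_5$ is nonsingular. Each column of
$\Lambda$ is a combination of at most $S+1$ rows of $X_1$, so it is either zero
or has at least $n-S$ nonzero entries. The same holds for the rows of
$\Lambda$. Among the indices $i$ of the nonzero rows of $\Lambda$, choose one
for which row $i$ of $X_2$ is read least often in the phase. Among the $j$ with
$\Lambda_{i,j}\ne0$, choose one for which column $j$ of $X_4$ is read least
often. Together, this row and this column are read $\ell\le L/(n-S)$ times.

Let $D_a=\partial/\partial(X_2)_{i,a}$ and
$D'_b=\partial/\partial(X_4)_{b,j}$. The vector $D_aD'_bz$ is supported on the
coordinates $u$. By \eqref{eq:chain} and the choice of $\alpha$,
\[
\Lambda_{i,j}\,(X_3)_{a,b}
=\sum_{p,q}\alpha_{p,q}\,D_aD'_b\bigl(g_{p,q}(z)\bigr)
=\Hess f(z)(D_az,D'_bz).
\]
The $n^2$ elements on the left have transcendence degree at least $n^2-1$ over
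$\K$. The right side is a polynomial in the $2nS$ entries of the vectors
$D_a\sigma$ and $D'_b\sigma$, and in the derivatives counted by
Proposition~\ref{prop:hessian}. Hence
\[
n^2-1\le(2S+1)(S+\ell)+2nS .
\]
Since $1\le S\le n/10$, this gives $3S\ell\ge0.76\,n^2$. Therefore
$L\ge(n-S)\ell\ge n^3/(5S)$.

For the upper bound, fix a column $q$ and a set $P$ of $s$ rows of the result,
and keep $s$ accumulators for these entries. Let $v$ be column $q$ of $X_5$.
Split the indices into $\lceil n/s\rceil$ sets $C$ of size at most $s$, and do
the following for each $C$.
\begin{enumerate}
\item Compute $w=(X_3)_{C,*}X_4v$ in $s$ cells, generating the entries of
$X_4v$ one at a time.
\item Add $(X_1)_{P,*}(X_2)_{*,C}\,w$ to the accumulators, generating the
entries of $(X_2)_{*,C}\,w$ one at a time.
\end{enumerate}
Each triple $(q,P,C)$ costs $O(n^2)$, and there are $O(n^3/s^2)$ triples.
\end{proof}

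\begin{prop}\label{prop:reductions}
Let $\K$ be infinite and $S\le n/10$. A deterministic program with $S$ cells
makes at least $n^5/(15S^2)$ reads if it outputs
\begin{itemize}
\item the inverse of every unit upper triangular matrix of order $6n$, or
\item the reduced column echelon form, or the LU decomposition, of every
$7n\times6n$ matrix whose leading principal minors are all nonzero.
\end{itemize}
\end{prop}

\begin{proof}
Let $U$ be block bidiagonal, with identity blocks on the diagonal and
$-X_1,\dots,-X_5$ above it. The top right block of $U^{-1}$ is $X_1\cdots X_5$.
With $B=[I_n\ 0\ \cdots\ 0]$ we have
\[
\begin{bmatrix}U\\B\end{bmatrix}
=\begin{bmatrix}I_{6n}\\BU^{-1}\end{bmatrix}U .
\]
The first factor on the right is both the reduced column echelon form and the
unit lower triangular factor. Its last block is again $X_1\cdots X_5$. In each
case the program therefore yields one for Theorem~\ref{thm:five}, with the same
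cells and no more reads.
\end{proof}

On these inputs the \cupd{} algorithm of \citet{JPS13} swaps no columns and
returns the displayed factorization. The bound thus applies to its output too.

\subsection{A steeper bound for the rank}

The rank is harder to handle, because we do not know which functions the
program tests. We only know that they vanish on matrices of low rank, possibly
with high multiplicity. Proposition~\ref{prop:phase} shows that any such
condition is expensive, whatever the cells contain when the phase begins.

\begin{prop}\label{prop:phase}
Let $\K$ be algebraically closed of characteristic zero, $r<\min(m,n)$ and
$S\le r/10$. Let $g_k$ be finitely many values of a deterministic phase with
$S$ cells and $L$ reads. Let $\mathcal{O}\subset\K^S\times\K^{m\times n}$ be an
open set of admissible points, $\mathcal{X}$ the set of common zeros of the
$g_k$ in $\mathcal{O}$, and $\Pi$ the projection of $\mathcal{X}$ to
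$\K^{m\times n}$. If $\Pi$ contains a dense subset of $Z_r$ but is not dense in
$\K^{m\times n}$, then $L>r^3/(11S)$.
\end{prop}

\begin{proof}
{\it Choice of a row and a column.}
For a set $E$ of positions, let $Z^E$ be the closure of the set of sums of a
matrix in $Z_r$ and a matrix supported on $E$. It is irreducible. Choose $E$
maximal such that $\Pi\cap Z^E$ is dense in $Z^E$; the empty set has this
property. Since $\Pi$ is not dense, $Z^E\ne\K^{m\times n}$. The entries outside
$E$ are therefore algebraically dependent on $Z_r$. By
Proposition~\ref{prop:core}, the complement of $E$ contains an $(r+1)$-core.

Let $i$ be the least read among the rows that meet this core. Let $j$ be the
least read among the columns for which $(i,j)$ lies in the core. Together, row
$i$ and column $j$ are read
\begin{equation}\label{eq:ell}
\ell\le 2L/(r+1)
\end{equation}
times. Put $E'=E\cup\{(i,j)\}$. By maximality, some polynomial $h$ vanishes on
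$\Pi\cap Z^{E'}$ but not on $Z^{E'}$. To simplify the notation, assume that
$(i,j)$ is the bottom right position.

\smallskip
{\it Restriction to a bilinear form.}
Let $U$, $V$ and $M$ be matrices of indeterminates, of sizes $(m-1)\times r$,
$r\times(n-1)$ and $r\times r$. Let $\Delta$ have indeterminates on $E$ and
zeros elsewhere, and let $b$ and $c$ be vectors of $r$ indeterminates. Let
$\LL$ be an algebraic closure of the field that all these generate over $\K$.
Define
\[
A(\xi)=\begin{bmatrix}UM^{-1}V&Ub\\c^TV&\xi\end{bmatrix}+\Delta,
\qquad \xi_0=c^TMb .
\]
We have
\[
A(\xi_0)=\begin{bmatrix}U\\c^TM\end{bmatrix}
\begin{bmatrix}M^{-1}V&b\end{bmatrix}+\Delta ,
\]
so $A(\xi_0)$ is a generic point of $Z^E$. For an indeterminate $\xi$, the
matrix $A(\xi)$ is a generic point of $Z^{E'}$. In particular $h(A(\xi))$ is a
nonzero polynomial in $\xi$.

Inclusions between constructible sets remain valid over $\LL$. Let
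\[
\mathcal{X}'=\{(u,\xi)\in\LL^{S+1}:(u,A(\xi))\in\mathcal{X}(\LL)\}.
\]
By (G1), $\Pi$ contains a dense open subset of $Z^E$, so $\mathcal{X}'$ has a
point with $\xi=\xi_0$. On $\mathcal{X}'$ we have $h(A(\xi))=0$, so $\xi$ takes
only finitely many values there. Hence $\xi=\xi_0$ on a whole irreducible
component of $\mathcal{X}'$.

Choose a transcendence basis of this component among the coordinates $u$. Since
$\K$ is infinite, we can give these coordinates values $u_a=\kappa_a\in\K$ so
that the component, with the other components removed, has a finite nonempty
fibre. We obtain an isolated solution $y_0=(u_0,\xi_0)$ of the system
\[
g_k(u,A(\xi))=0,\qquad u_a-\kappa_a=0 .
\]
There are $S+1$ linear combinations $G_0,\dots,G_S$ of these equations, with
coefficients in $\K$, of which $y_0$ is still an isolated zero. They are chosen
one at a time, each not vanishing identically on any positive-dimensional
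component through $y_0$ of the zero set of the previous ones. At each step this
excludes finitely many proper $\K$-subspaces of coefficients.

\smallskip
{\it Removal of multiplicities.}
View $G=(G_0,\dots,G_S)$ as a map from a neighbourhood of $y_0$ in $\LL^{S+1}$
to $\LL^{S+1}$. As $y_0$ is isolated in its fibre, $G$ is dominant. In
characteristic zero its Jacobian determinant is then nonzero, so its critical
values lie in a hypersurface. Choose $v\in\K^{S+1}$ outside this hypersurface.

The $S+1$ equations $G(y)=\tau v$ in the $S+2$ unknowns $(y,\tau)$ have a curve
of solutions through $(y_0,0)$. Since $y_0$ is isolated, $\tau$ is not constant
on this curve. By the Newton--Puiseux theorem there are an integer $e\ge1$ and
a solution
\[
\tilde y=(\tilde u,\tilde\xi)\in\LL[[\tau^{1/e}]]^{S+1}
\quad\text{with constant term } y_0 .
\]
The point $\tau v$ lies outside the hypersurface, so the Jacobian matrix of $G$
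at $\tilde y$ is invertible over $\FF=\LL((\tau^{1/e}))$. The point
$z=(\tilde u,A(\tilde\xi))$ is admissible, because its constant term is.

\smallskip
{\it Counting parameters.}
The derivations $D_p=\partial/\partial c_p$ and $D'_q=\partial/\partial b_q$
extend to $\LL$, and then coefficient by coefficient to $\FF$. They annihilate
$\tau v$. Regard the $G_a$ again as functions over $\K$ of the cells and of the
input matrix. By \eqref{eq:chain},
\[
0=\Hess G_a(z)(D_pz,D'_qz)+dG_a(z)(D_pD'_qz).
\]
The only entries of $D_pD'_qz$ that can be nonzero are $D_pD'_q\tilde u$ and
$D_pD'_q\tilde\xi$. Since the Jacobian matrix is invertible, some $\FF$-linear
combination $f$ of the $G_a$ satisfies $\partial f/\partial u=0$ and
$\partial f/\partial\xi=-1$ at $z$. Therefore
\begin{equation}\label{eq:M}
D_pD'_q\tilde\xi=\Hess f(z)(D_pz,D'_qz).
\end{equation}

The constant term of the left side is $D_pD'_q\xi_0=M_{p,q}$. The $r^2$
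elements \eqref{eq:M} are thus algebraically independent over $\K(U,V)$. On the
right side, $f$ is a combination of the $g_k$ up to an affine function. The
vectors $D_pz$ and $D'_qz$ are supported on $u$, row $i$ and column $j$. Their
nonzero entries are entries of $U$ or $V$, or are among the $2r(S+1)$ entries
of the $D_p\tilde y$ and $D'_q\tilde y$. Proposition~\ref{prop:hessian} gives
\[
r^2\le(2S+1)(S+\ell)+2r(S+1).
\]
Since $1\le S\le r/10$, we get $3S\ell\ge0.57\,r^2$. With \eqref{eq:ell}, this
yields $L\ge0.095\,r^3/S>r^3/(11S)$.
\end{proof}

\begin{thm}\label{thm:steep}
Let $\K$ be algebraically closed of characteristic zero,
$r\le\rho<\min(m,n)$ and $S\le r/10$. Suppose that a deterministic program with
$S$ cells that makes $T$ reads accepts a dense subset of $Z_r$ and no matrix of
rank greater than $\rho$. Then
\[
T\ \ge\ \frac{r^3}{12S}\left(\frac{(m-\rho)(n-\rho)}{S}-1\right).
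\]
In particular, $T\ge mnr^3/(96S^2)$ if $\rho\le\min(m,n)/2$.
\end{thm}

\begin{proof}
Choose an accepting path $\pi$ that is followed by a dense subset $Z^\circ$ of
$Z_r$. Let $L=\lfloor r^3/(11S)\rfloor$. As $r^3/S\ge1000$, we have
$L\ge r^3/(12S)$. Cut $\pi$ into $Q\le T/L+1$ phases with at most $L$ reads
each.

Consider the open set of inputs on which the computations along $\pi$, with
tests ignored, cause no division by zero. On this set let $\sigma_t(A)$ be the
contents of the cells at the start of phase $t$, and put
$\psi_t(A)=(\sigma_t(A),A)$. Let $\mathcal{X}_t$ be the set of points $(u,A)$ on
which phase $t$ follows $\pi$. It is the zero set of some values of the phase
in an open set of admissible points. It contains the irreducible set
$\Gamma_t=\psi_t(Z^\circ)$.

We claim that some irreducible component $W_t$ of $\mathcal{X}_t$ contains
$\Gamma_t$ and has codimension at most $S$. Suppose not. Remove from the open
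set all the components that do not contain $\Gamma_t$. What remains of
$\mathcal{X}_t$ still contains a dense subset of $\Gamma_t$, and it has
dimension less than $mn$. Its projection then contains a dense subset of $Z_r$
and is not dense in $\K^{m\times n}$. This contradicts
Proposition~\ref{prop:phase}.

Now apply (G2) to the map $(\psi_t)_t$ and the product of the $W_t$. The set
$\bigcap_t\psi_t^{-1}(W_t)$ contains $Z^\circ$, so it has codimension at most
$QS$. All its points follow $\pi$ and hence lie in $Z_\rho$. Thus
$(m-\rho)(n-\rho)\le QS\le(T/L+1)S$, which gives the first bound. If
$\rho\le\min(m,n)/2$, then $(m-\rho)(n-\rho)\ge mn/4\ge2S$, and the second
bound follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:summary} collects the bounds for the rank. Its first line is not
vacuous: a constant number of cells suffices to evaluate every minor by the
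Leibniz formula.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Cells & Reads needed & Algorithms covered & Attained\\
\midrule
$S\le r/10$ & $\Omega(mnr^3/S^2)$ & deterministic, char.\ 0 & not claimed\\
$\kappa r\le S\le\kappa r^2$ & $\Omega(mnr^2/S)$ & deterministic, Las Vegas
 & if $\max(m,n)\ge r^2$\\
$\kappa r\le S\le\kappa r^2$ & $\Omega(mnr^2/S)$ & nondeterministic & always\\
\bottomrule
\end{tabular}
\caption{Deciding whether $\rank A\le r$ over an algebraically closed field,
for $m,n\ge2r$.}
\label{tab:summary}
\end{table}

\subsection{Comparison with in-place elimination}

Our bounds also constrain algorithms that may modify their input. Suppose that,
on matrices of rank $r$, such an algorithm executes at most $T$ instructions
and writes to at most $S$ distinct cells, inside or outside the input array.
Addresses are free in Definition~\ref{def:program}. The algorithm can therefore
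be simulated with $S+2$ cells and $2T$ reads, rejecting any run that exceeds
either budget.

Let $m,n\ge2r$. By Theorem~\ref{thm:lower}, a deterministic or Las Vegas rank
algorithm over an algebraically closed field that runs in time
$O(mnr^{\omega-2})$ must write to
\[
\Omega(r^{4-\omega})
\]
distinct cells. For $\omega<2.38$ this is $\Omega(r^{1.62})$. With $O(r)$
writable cells, the classical cost $mnr$ cannot be improved by more than a
constant factor, however fast matrices can be multiplied.

In particular, the use of the input array as workspace in \citet{JPS13} cannot
be avoided. Take $m=n=2r$, characteristic zero and $O(1)$ extra cells. Then
\cupd{} finds the rank in $O(n^3)$ operations with classical multiplication. By
Theorem~\ref{thm:steep}, a deterministic algorithm that leaves the input
untouched needs $\Omega(n^5)$.

\subsection{Monte Carlo algorithms}

Theorem~\ref{thm:lower} does not extend to algorithms that may accept by
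mistake. Let $A_{11}$ be the leading $r\times r$ block of $A$, and partition
$A$ accordingly. Consider the set of matrices of rank $r$ with
$\det A_{11}\ne0$. It is dense in $Z_r$, so the theorem applies to it.

Membership in this set can be tested in the manner of \citet{Fre79}. Compute
the characteristic polynomial of $A_{11}$ as in Proposition~\ref{prop:algo},
and check its constant term. Draw $\theta$ from a set of $2n$ field elements,
and let $v=(1,\theta,\theta^2,\dots)^T$, generated on demand. Compute
$y=A_{11}^{-1}A_{12}v$, and check $A_{21}y=A_{22}v$ row by row. A nonzero Schur
complement is detected with probability at least $1/2$.

This takes $O(r)$ cells and $O(mn+r^4)$ instructions. For $m=n=r^2$ and
$N=n^2$, the problem thus has Monte Carlo complexity $O(N)$ with $O(r)$ cells.
With the same order of memory, its deterministic and Las Vegas complexities
over an algebraically closed field are $\Theta(N^{5/4})$.

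\subsection{Limits of the results}

The proofs for the rank rest on (G2), which fails over the real numbers and
over finite fields. Over $\mathbb{R}$, one sum of squares tests many equations
at once. We claim no bound on the rank for algorithms that exploit a particular
field of this kind, and no bound at all for Boolean machines.

For deterministic algorithms with $\max(m,n)<r^2$, a gap remains. When $m=n=2r$
and $S=\Theta(n)$, our lower bound is $\Omega(n^3)$, while
Algorithm~\ref{alg:profile} makes $O(n^4)$ reads. By Theorem~\ref{thm:tight},
any better lower bound would have to use the absence of guesses.

\section{Conclusion}\label{sec:conclusion}

We have studied Gaussian elimination on a read-only matrix in the algebraic
model, and obtained the following results.
\begin{enumerate}
\item Over an algebraically closed field, and for $m,n\ge2r$, certifying that
the rank is at most $r$ takes $\Theta(mnr^2/S)$ reads for all $S$ between the
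orders of $r$ and $r^2$.
\item If moreover $\max(m,n)\ge r^2$, a deterministic algorithm attains this
bound and reveals both rank profiles.
\item For $S\le r/10$ and characteristic zero, the bound for deterministic
algorithms rises to $\Omega(mnr^3/S^2)$.
\item Over any infinite field, and for $S\le n/10$, deterministic algorithms
need $\Omega(n^5/S^2)$ reads to write out an inverse, an LU decomposition or a
reduced echelon form in dimension $O(n)$. This order is exact for the product
of five matrices, once $S$ exceeds a constant.
\end{enumerate}

\end{document}
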